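# THE NUMBER OF SUBPROBLEMS NEEDED BY BARRIER METHODS FOR CONVEX MULTICRITERIAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We study the problem

$$\min_{v\in C} f(v),\qquad C=\{v\in\mathbb R^n \mid g(v)\le 0\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ have convex components, $p,m\ge1$, and $C$ is nonempty and bounded. Vector inequalities are componentwise, $|\cdot|$ is the Euclidean norm, $x_+$ is the positive part of $x$, and $\log$ has base 2.

Following Ilioi [4], we call $w$ a *barrier vector* if $f(v)<w$ holds for no $v\in C$. The two algorithms of [4] advance along a ray $w_0+th$, $h>0$, towards its last barrier vector $w_0+t^*h$. Each step solves one unconstrained problem. Convergence is proved there without a rate. Our question is how many such problems are needed.

We suppose that an upper bound for $t^*$ is known. After translation and scaling,

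$$w_0=0,\qquad |h|=1,\qquad 0\le t^*=\min_{v\in C}\max_i f_i(v)/h_i\le1 .$$

For given $p,m,h$, let $\mathcal A$ be the class of these problems. We write

$$q=p+m,\quad d=q-1,\quad F=[f,g],\quad e=[h,0],\quad M=F(\mathbb R^n)+\mathbb R^q_+ .$$

The set $M$ is convex, and $te\in M$ exactly when $t\ge t^*$.

**Definition 1.** A *forcing function* is a convex, positively homogeneous $P:\mathbb R^q\to\mathbb R$ that vanishes for $x\le0$ and is positive elsewhere. The *Euclidean* forcing function is $|x_+|$.

Such a $P$ is nondecreasing. It is the support function of the compact set $Y=\partial P(0)\subset\mathbb R^q_+$, which contains $0$. We assume convexity, as the second algorithm of [4] does. We omit the strict monotonicity required in [4], which the example $|x_+|$ given there does not satisfy.

**Definition 2.** A *call* at the reference point $b\in\mathbb R^q$ solves

$$\min_{v\in\mathbb R^n}P(F(v)-b).\tag{2}$$

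It returns a minimizer $u$, the value $F(u)$, and a vector $y\in\partial P(F(u)-b)$ such that $u$ minimizes $\langle y,F\rangle$. The call is *unshifted* if $b=[w,0]$ with $w\in\mathbb R^p$, as in [4].

An answer always exists. Since $C$ is bounded, $\max_j g_j$ grows at least linearly, while no component of $F$ decreases faster than linearly. Hence (2) is coercive, and its optimality condition gives $y$.

A *method* knows $P$, $h$, the class of problems and the required accuracy. It learns about $F$ only through calls, and it must accept any valid answer. We count exact calls and no other work.

**Definition 3.** A pair $(t,u)$ is an *$\varepsilon$-solution* if $t\le t^*$ and $|(F(u)-te)_+|\le\varepsilon$. A *multiplier* is a vector $y^*\ge0$ such that $\langle y^*,e\rangle=1$ and $\langle y^*,x\rangle\ge t^*$ on $M$. The problems with a multiplier of norm at most $\kappa$ form the class $\mathcal A(\kappa)$.

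By separation, a multiplier exists whenever $g(v)<0$ for some $v$. In $\mathcal A(\kappa)$ every $\varepsilon$-solution satisfies

$$0\le t^*-t\le\langle y^*,F(u)-te\rangle\le\kappa\varepsilon.\tag{3}$$

Let $L=\log(1/\varepsilon)\ge2$. The forcing function is fixed before $\varepsilon$. We prove the following for deterministic methods.

i) With any forcing function, $\sqrt{2L}-O(\log L)$ calls are necessary on $\mathcal A$. With one explicit nondifferentiable forcing function, $\sqrt{2L}+O(\log L)$ calls are sufficient, and no constraint qualification is needed (Theorems 2 and 5).

ii) With the Euclidean forcing function and fixed $\kappa\ge2$, the optimal number of calls on $\mathcal A(\kappa)$ has order $\min\{\sqrt{dL},\,L/\log L\}$ for large $L$, uniformly in $d$ and $h$ (Theorems 3 and 7).

iii) If the calls are unshifted, or if $P$ is piecewise linear, then $(1-o(1))L/\log L$ calls are necessary on $\mathcal A(\kappa)$ for every sufficiently large fixed $\kappa$ (Theorem 6). For the usual norms this is attained by the second algorithm of [4].

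The lower bounds, divided by two, also hold for randomized methods.

The steps used in [4] go back to Morrison [8] and to the tangent method of Kowalik, Osborne and Ryan [5], which is Newton's method for a convex value function. For Newton's method an $O(L)$ bound holds without a constraint qualification [1]. When the slopes stay between positive bounds, an inequality used by Radzik [11] gives $O(L/\log L)$. The closest earlier result is that of Wang, Chen and Xia [12], who prove this rate optimal among deterministic methods that query a scalar value function and its slope. Statement iii) extends their lower bound to vector reference points. Statements i) and ii) show that the bound can be beaten by shifting the constraints, and by how much.

Several tools are borrowed. Shifts inside a penalty go back to Powell [10], and aggregation by maxima is used in [6]. The volume of an inflated localization set is the potential of Liu, Paes Leme and Schneider [7]. Nested boxes are a classical device for lower bounds [9].

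We begin with the upper bounds. After a Euclidean call at $b$, put $r=(F(u)-b)_+$ and $x=b+r$. Then $x\in M$ and

$$\langle r,x'-x\rangle\ge0\qquad(x'\in M),\tag{4}$$

so $x$ is the projection of $b$ onto $M$. Given $t\le t^*$, define

$$t^+=\max\{t,\ \langle r,x\rangle/\langle r,e\rangle\},$$

with $t^+=t$ if $\langle r,e\rangle=0$. By (4) we have $t^+\le t^*$, so $t^+h$ is a barrier vector. For $b=te$ this is the tangent step of [4]. We instead move $b$ backwards along a guess for the multiplier.

**Theorem 1.** *Let $c>0$, $0\le\tau=t^*-t\le c$, $y\ge0$ and $\langle y,e\rangle=1$. Make a Euclidean call at $b=te-cy$, and put*

$$z=x-t^*e,\qquad \tilde y=\frac{cy+\tau e}{c+\tau},\qquad E=-\langle\tilde y,z\rangle .$$

*Then $E\ge0$, and $E\le\langle y^*-\tilde y,z\rangle$ for every multiplier $y^*$. If $E\le\gamma|z|$ with $\gamma\ge0$, then $t^*-t^+\le2c\gamma^2$.*

**Proof.** Let $\bar c=c+\tau$, so that $r=z+\bar c\tilde y$. From (4) we get $\langle r,z\rangle\le0$, that is, $|z|^2\le\bar cE$. This proves the first assertion. The second follows from $\langle y^*,z\rangle\ge0$.

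The last assertion is clear for $\gamma\ge1$. For $\gamma<1$ we have $|z|\le\bar c\gamma$, $E\le|z|$ and $\langle r,e\rangle\ge\bar c-|z|>0$. Therefore

$$t^*-t^+\le\frac{\bar cE-|z|^2}{\langle r,e\rangle}\le\frac{E(\bar c-|z|)}{\langle r,e\rangle}\le E\le\bar c\gamma^2\le2c\gamma^2 .\qquad\square$$

Thus one call both locates the multiplier and improves the barrier. We first use this for $p=m=1$ with the Euclidean forcing function. A *probe* $(t,c,\mu)$ is the call at $(t-c,-c\mu)$, and $x=(x_1,x_2)$ is the resulting projection.

**Algorithm A.** Whenever a probe gives $x_2=0$, put $t=x_1$ and go to step 4.

1. Let $J=\lceil L\rceil+1$ and probe $(0,1,2^J)$. If $x_2>0$, put $t=\max\{0,x_1\}$ and go to step 4.
2. By bisection find $j\in\{0,\dots,J\}$ such that the probe $(0,1,2^j)$ gives $x_2<0$ and, unless $j=0$, the probe $(0,1,2^{j-1})$ gives $x_2>0$. Let $\Lambda=2^j$. Take $I_0=[0,1]$ if $j=0$, and $I_0=[\Lambda/4,\Lambda]$ otherwise. Let $t_0=0$, $\delta_0=1$, $k=0$.
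3. If $\delta_k\le\varepsilon$, put $t=t_k$ and go to step 4. Otherwise probe $(t_k,2^k\delta_k,\mu_k)$, where $\mu_k$ is the midpoint of $I_k$. Put
$$t_{k+1}=t_k^+,\qquad \delta_{k+1}=128(k+2)^2\,2^{-k}\delta_k .$$
Let $I_{k+1}=I_k\cap[\mu_k-\Lambda2^{-k},\infty)$ if $x_2>0$, and $I_{k+1}=I_k\cap[0,\mu_k]$ if $x_2<0$. Increase $k$ and repeat this step.
4. Call at $te$ and return $(t,u)$.

For general $p$ and $m$ we use the forcing function

$$P_h[x',x'']=\Big(\big(\max_i x'_i/h_i\big)_+^2+m\big(\max_j x''_j\big)_+^2\Big)^{1/2},\qquad x'\in\mathbb R^p,\ x''\in\mathbb R^m .$$

**Theorem 2.** *With the forcing function $P_h$, an $\varepsilon$-solution of every problem in $\mathcal A$ can be found in $\sqrt{2L}+O(\log L)$ calls, with an absolute implied constant. All reference points satisfy $b\le t^*e$.*

**Proof.** Let $\hat f=\max_i f_i/h_i$ and $\hat g=\sqrt m\max_j g_j$. The problem with these two functions has the same $t^*$. For $b=[\alpha h,\beta\mathbf 1/\sqrt m]$ we have

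$$P_h(F(v)-b)=|(\hat f(v)-\alpha,\ \hat g(v)-\beta)_+| .$$

Since also $P_h(x)\ge|x_+|$, it is enough to analyse Algorithm A.

For a probe with $0\le\tau\le c$, Theorem 1 applies with $z_2=x_2$ and $\tilde y=(1,\tilde\mu)$, where

$$\mu/2\le\tilde\mu\le\mu,\qquad \mu-\tilde\mu\le\mu\tau/c .$$

It gives $z_1+\tilde\mu x_2\le0$. If $x_2=0$, this and $x\in M$ imply $x_1=t^*$.

Suppose that $x_2>0$ in step 1. Since $\tilde\mu\ge1/\varepsilon$, we get $0<x_2\le\varepsilon(t^*-x_1)$. Hence $x_1\le t\le t^*$. The segment from $x$ to $t^*e$ lies in $M$, and its point with abscissa $t$ has ordinate between $0$ and $\varepsilon(t^*-t)\le\varepsilon$. So step 4 returns an $\varepsilon$-solution.

If $x_2<0$ in step 1, then $g(u)<0$ and a multiplier $(1,\mu^*)$ exists. Every probe with $0\le\tau\le c$ then satisfies

$$z_1+\tilde\mu x_2\le0\le z_1+\mu^*x_2.\tag{5}$$

In particular $(\mu^*-\tilde\mu)x_2\ge0$. Thus step 2, which takes $O(\log L)$ calls, gives $\mu^*\in I_0$.

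We prove by induction that

$$\mu^*\in I_k,\qquad |I_k|\le(2k+1)\Lambda2^{-k},\qquad 0\le t^*-t_k\le\delta_k .$$

At step $k$ we have $0\le\mu_k-\tilde\mu\le\Lambda2^{-k}$, so $\mu^*\in I_{k+1}$. The bound on the length follows from $|I_{k+1}|\le|I_k|/2+\Lambda2^{-k}$.

By (5), $z_1=-\mu'x_2$ for some $\mu'$ between $\tilde\mu$ and $\mu^*$. Either $\Lambda=1$ or $\mu'\ge\Lambda/8$, and in both cases $|z|\ge\Lambda|x_2|/8$. Consequently

$$E\le|\mu^*-\tilde\mu|\,|x_2|\le(k+2)\Lambda2^{-k}|x_2|\le8(k+2)2^{-k}|z| .$$

Theorem 1 now gives $t^*-t_{k+1}\le\delta_{k+1}$.

Finally, $\delta_k=128^k((k+1)!)^2\,2^{-k(k-1)/2}$. Hence $\delta_k\le\varepsilon$ for some $k\le\sqrt{2L}+O(\log L)$, and then $t_ke$ is within $\varepsilon$ of $M$. $\square$

With the Euclidean forcing function the multiplier has to be located in the $d$-dimensional hyperplane $H=\{y\mid\langle y,e\rangle=1\}$. Let $U$ be the unit ball of $e^\perp$.

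**Algorithm B.**

1. Let $\chi=2^{-\sqrt{L/d}}$, $\eta=\chi/(2312\,\kappa d^4)$, $t=0$, $\delta=1$ and $D=\{y\in H\mid y\ge0,\ |y|\le\kappa\}$.
2. Let $y$ be the point of $D$ nearest to the centroid of $D+\eta U$. Call at $te-(\kappa\delta/\eta)y$, replace $t$ by $t^+$, and put $\zeta=x-\langle x,e\rangle e$.
3. If $\max_{y'\in D}\langle y'-y,\zeta\rangle\le33d^2\eta|\zeta|$, replace $\delta$ by $\chi\delta$. Otherwise replace $D$ by $\{y'\in D\mid\langle y'-y,\zeta\rangle\ge-\eta|\zeta|\}$.
4. If $\delta>\varepsilon$, go to step 2. Otherwise call at $te$ and return $(t,u)$.

**Theorem 3.** *On $\mathcal A(\kappa)$, Algorithm B finds an $\varepsilon$-solution in at most $3\sqrt{dL}+O(d\log(2\kappa d))$ Euclidean calls, with an absolute implied constant.*

**Proof.** We check that $y^*\in D$ and $0\le t^*-t\le\delta$ are preserved. Since $|y-e|\le\kappa$, we have $|\tilde y-y|\le\eta$. Since $y^*-\tilde y\perp e$, Theorem 1 gives

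$$0\le E\le\langle y^*-\tilde y,\zeta\rangle\le\langle y^*-y,\zeta\rangle+\eta|\zeta| .$$

So a cut of $D$ keeps $y^*$. In the first case of step 3 we may take $\gamma=34d^2\eta$, which gives $t^*-t^+\le\chi\delta$. This case occurs at most $\lceil\sqrt{dL}\rceil$ times.

To count the cuts we use two classical facts. Let $S$ be a $d$-dimensional convex body, and let $\psi$ be an affine function vanishing at its centroid. Then $S\cap\{\psi\le0\}$ has at least the fraction $\exp(-1)$ of the volume of $S$ [3], and $-\min_S\psi\ge d^{-1}\max_S\psi$ [2].

Take $S=D+\eta U$, with centroid $\bar y$, and $\psi(y')=\langle y'-\bar y,\zeta\rangle/|\zeta|$. Note that $|y-\bar y|\le\eta$. When a cut is made, the new inflated body lies in $S\cap\{\psi\ge-3\eta\}$. Also $\max_S\psi\ge33d^2\eta$, so $\min_S\psi\le-33d\eta$.

Contract $S\cap\{\psi\le0\}$ towards a minimizer of $\psi$ with ratio $1-1/(11d)$. The image lies in $S\cap\{\psi\le-3\eta\}$ and has at least the fraction $\frac{10}{11}\exp(-1)>\frac13$ of the volume of $S$. Each cut therefore multiplies the volume of $D+\eta U$ by at most $2/3$.

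This body always contains a ball of radius $\eta$, and initially it lies in a ball of radius $\kappa+\eta$. The number of cuts is thus at most

$$\frac{d\log(1+\kappa/\eta)}{\log(3/2)}\le2\sqrt{dL}+O(d\log(2\kappa d)).\qquad\square$$

**Remark.** We recall the known estimate for the tangent method; compare [11], [12]. Let the problem be in $\mathcal A(\kappa)$ and suppose that $P(x)\ge c_0|x_+|$ with $c_0>0$, as for the usual norms. Let the call at $t_ke$ return the value $\phi_k$ and the vector $y_k$. With $\pi_k=\langle y_k,e\rangle$, the method takes $t_0=0$ and $t_{k+1}=t_k+\phi_k/\pi_k$.

The value of (2) at $te$ is at least $\phi_k-\pi_k(t-t_k)$. Taking $t=t^*$ and using (3), we get $c_0/\kappa\le\pi_k\le P(e)$ while $\phi_k>0$. The same minorant at step $k+1$, evaluated at $t_k$, gives

$$\phi_{k+1}/\phi_k\le1-\pi_{k+1}/\pi_k\le\ln(\pi_k/\pi_{k+1}).$$

By the inequality of the means,

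$$\phi_k\le P(e)\Big(\frac{\ln(\kappa P(e)/c_0)}{k}\Big)^k.\tag{6}$$

So $(1+o(1))L/\log L$ calls suffice. In the Euclidean case (6) does not depend on $d$ or $h$.

We pass to the lower bounds. They all use a family of $2^N$ problems indexed by the leaves of a binary tree of depth $N$.

Let $\theta=1/(4N)$. Fix an orthonormal basis $a_1,\dots,a_d$ of $e^\perp$, and put $y(s)=e+\sum s_ia_i$ for $s\in\mathbb R^d$. Choose positive heights $\delta_j$ and half-widths $\omega_{j,i}$, for $0\le j\le N$, with

$$\delta_0=1,\qquad\delta_{j+1}\le\theta\delta_j/32,\qquad\omega_{j+1,i}\ge\omega_{j,i}/4.\tag{7}$$

Write $\|s\|_j=\max_i|s_i|/\omega_{j,i}$. A node $\nu$ of depth $j$ carries a level $\beta_\nu$ and an open box $B_\nu=\{s\mid\|s-\sigma_\nu\|_j<1\}$. We require the following.

a) The root has level $0$, and on its box $y(s)>0$ and $|y(s)|\le\kappa$.

b) The boxes of the children $\nu-$ and $\nu+$ lie in $\{s\mid\|s-\sigma_\nu\|_j\le1-\theta\}$.

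c) Their levels are $\beta_{\nu-}=\beta_\nu+\theta\delta_j/4$ and $\beta_{\nu+}=\beta_\nu+3\theta\delta_j/4$.

Coordinate $i$ is *shrunk* if both children keep its centre and its half-width is multiplied by $1-\theta$. It is *split* if the child $\nu\pm$ gets the centre $\sigma_{\nu,i}\pm\omega_{j,i}/2$ and the half-width $(\frac12-\theta)\omega_{j,i}$. Both operations respect b) and the last condition in (7).

Let $X_\nu$ be the convex hull of the $2d$ points

$$(\beta_\nu+\delta_j)e\pm\frac{\delta_j}{\omega_{j,i}}(a_i-\sigma_{\nu,i}e),\qquad 1\le i\le d.\tag{8}$$

Then

$$T_\nu(s):=\min_{x\in X_\nu}\langle y(s),x\rangle=\beta_\nu+\delta_j(1-\|s-\sigma_\nu\|_j).$$

For a child $\nu'$ of $\nu$ we have

$$T_{\nu'}<T_\nu\ \text{ on }B_{\nu'},\qquad T_{\nu'}\ge T_\nu\ \text{ outside }B_\nu.\tag{9}$$

Indeed, on $B_{\nu'}$ we have $T_{\nu'}\le\beta_{\nu'}+\delta_{j+1}<\beta_\nu+\theta\delta_j\le T_\nu$. If $R=\|s-\sigma_\nu\|_j\ge1$, then $\|s-\sigma_{\nu'}\|_{j+1}\le4(R+1)$, and so

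$$T_{\nu'}(s)\ge\beta_\nu+\theta\delta_j/4-7\delta_{j+1}-4\delta_{j+1}(R-1)\ge\beta_\nu-\delta_j(R-1)=T_\nu(s).$$

Let $K_\nu$ be the convex hull of $X_\nu$ and the sets $X$ of all its ancestors. To a leaf $\lambda$ we attach the problem with $n=q$ and

$$F(v)=v+2\operatorname{dist}_\infty(v,K_\lambda)\mathbf 1 .$$

Its components are convex and piecewise linear, and $F(v)=v$ on $K_\lambda$. If $v'$ is a nearest point of $K_\lambda$, then $F(v)\ge v'+\operatorname{dist}_\infty(v,K_\lambda)\mathbf 1$. Hence $M=K_\lambda+\mathbb R^q_+$, and all components are coercive and bounded below. In particular, the hypotheses of [4] on $f$ and $g$ hold.

By (9), the minimum of $\langle y(\sigma_\lambda),\cdot\rangle$ on $M$ is $\beta_\lambda+\delta_N$, and it is attained at $(\beta_\lambda+\delta_N)e$. So $t^*=\beta_\lambda+\delta_N$. This number lies in the interval $[\beta_\nu,\beta_\nu+\delta_j]$ of every ancestor, and the problem belongs to $\mathcal A(\kappa)$.

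For each node $\nu$ and each $b$, fix a saddle point $(x,y)\in K_\nu\times Y$ of $\langle y,x-b\rangle$, minimizing in $x$ and maximizing in $y$. Take $y=0$ if the value is zero. We say that $b$ is *open* at $\nu$ if $y$ is a positive multiple of $y(s)$ for some $s\in B_\nu$. In that case the first part of (9) forces $x\in X_\nu$. Otherwise $b$ is *settled* at $\nu$.

**Theorem 4.** *Suppose that $\kappa\varepsilon\le\delta_N$ and that no permitted reference point is open at both children of a node. Then a deterministic method needs at least $N$ calls, in the worst case, to find an $\varepsilon$-solution of these problems. A randomized method that succeeds on each of them with probability greater than $1/2$ needs at least $N/2$ calls.*

**Proof.** Let $b$ be settled at $\nu$, with saddle point $(x,y)$, and let $\lambda$ be a leaf below $\nu$. The minima of $\langle y,\cdot\rangle$ on $K_\nu$ and $K_\lambda$ agree. For $\langle y,e\rangle>0$ this follows from the second part of (9). For nonzero $y\perp e$ it follows by passing to the limit from $y+\alpha e$, $\alpha\downarrow0$. For $y=0$ it is trivial. Thus $u=x$ and $y$ form a valid answer for every leaf below $\nu$.

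For the problem $\lambda$, answer each call with the saddle point of the first node on the path to $\lambda$ at which the call is settled. If there is none, use the saddle point of $\lambda$.

Consider a method with $k$ calls, and fix its random choices. Draw the path to a leaf by $N$ fair coin tosses. Before each toss we mark one child, and a move to the marked child is a *hit*. We maintain that after $i\le k$ hits the first $i$ answers are the same for all leaves below the current node.

If $i<k$, the next reference point is therefore determined, and we mark a child at which it is settled. If $i=k$, the output $t$ is determined. The intervals of the two children are at least $\theta\delta_j/2-\delta_{j+1}\ge15\kappa\varepsilon$ apart, and we mark a child whose interval is farther than $\kappa\varepsilon$ from $t$.

By (3), the method fails after $k+1$ hits. Its probability of success is thus at most $2^{-N}\sum_{i\le k}\binom Ni$. This is less than $1$ for $k<N$, and at most $1/2$ for $k<N/2$. $\square$

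Theorems 5–7 are stated for deterministic methods. By Theorem 4, half of each lower bound holds for randomized ones.

To treat an arbitrary $P$, take $a_1=[0,\mathbf 1]/\sqrt m$ and put

$$\Gamma(s)=\sup\{\langle y(s),r\rangle\mid P(r)\le1\}.$$

This function is convex, and $\Gamma(s)\ge|y(s)|/\max_{|r|=1}P(r)$. It is finite where $y(s)>0$, because the recession cone of $\{P\le1\}$ is the negative orthant.

On the positive $s_1$-axis, $\Gamma$ is therefore finite and tends to infinity. Choose two points of this axis between which it increases. By continuity, the increase stays bounded away from zero when both points are translated slightly. Hence there are an open cube $Q$ around the second point, of half-width $\omega_0\le1$, and a constant $A\ge1$ such that on $Q$

$$y(s)>0,\qquad0<\Gamma(s)\le A,\qquad|\xi|\le A\ \text{ and }\ \xi_1\ge1/A\quad\text{for all }\xi\in\partial\Gamma(s).\tag{10}$$

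Put $\kappa_P=\sup_Q|y(s)|$. These constants depend only on $P,h,p,m$.

Suppose that $b$ is open at a node, with point $x$ and parameter $s$. Then $x-b=\alpha\rho$ with $\alpha>0$ and $P(\rho)=1$. A positive multiple of $y(s)$ belongs to $\partial P(\rho)$, so

$$\langle y(s),\rho\rangle=\Gamma(s),\qquad\langle y(s'),\rho\rangle\le\Gamma(s')\quad\text{for all }s'.\tag{11}$$

In particular $(\langle\rho,a_i\rangle)_i\in\partial\Gamma(s)$. When $b$ is open at both children $\nu\pm$, we denote these objects by $x^\pm,s^\pm,\alpha^\pm,\rho^\pm$.

**Theorem 5.** *For every forcing function $P$, finding an $\varepsilon$-solution on $\mathcal A(\kappa_P)$ requires at least $\sqrt{2L}-O(\log L)$ calls. The implied constant depends only on $P,h,p,m$.*

**Proof.** Centre the root box at the centre of $Q$. Always split the first coordinate, whose half-width is then $\omega_j=(\frac12-\theta)^j\omega_0\ge2^{-j-1}\omega_0$. The other coordinates keep their centres and have half-widths $\theta\omega_j/(A^2\sqrt d)$. Put

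$$\delta_{j+1}=\frac{\theta^2\omega_j\delta_j}{128A^2}.$$

Conditions (7), a) and b) hold.

Suppose that $b$ is open at both children of a node $\nu$ of depth $j$, and write $\Gamma^\pm=\Gamma(s^\pm)$. The first coordinate of $s^+-s^-$ is at least $2\theta\omega_j$. The remaining part of this vector has norm at most $\theta\omega_j/A^2$. By (10),

$$\Gamma^+-\Gamma^-\ge\theta\omega_j/A.\tag{12}$$

From (11) we obtain the two inequalities

$$\langle y(s^\pm),x^\pm-b\rangle/\Gamma^\pm\ \ge\ \langle y(s^\mp),x^\pm-b\rangle/\Gamma^\mp .$$

Adding them eliminates $b$:

$$\langle y(s^+),x^+-x^-\rangle/\Gamma^+\ \ge\ \langle y(s^-),x^+-x^-\rangle/\Gamma^- .$$

For $s\in B_\nu$ we have $\|s-\sigma_{\nu\pm}\|_{j+1}\le8$. By (8), both numerators therefore differ from $\theta\delta_j/2$ by at most $16\delta_{j+1}$. It follows that

$$\tfrac12\theta\delta_j(\Gamma^+-\Gamma^-)\le16\delta_{j+1}(\Gamma^++\Gamma^-)\le32A\delta_{j+1}=\frac{\theta^2\omega_j\delta_j}{4A},$$

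which contradicts (12).

So Theorem 4 applies whenever $\kappa_P\varepsilon\le\delta_N$. Since $\log(1/\delta_N)\le N^2/2+O(N\log2N)$, we may take $N=\sqrt{2L}-O(\log L)$. $\square$

Theorems 2 and 5 show that the optimal number of calls with $P_h$ is $\sqrt{2L}+O(\log L)$, and that no fixed forcing function has a smaller leading term. The next result shows that neither unshifted calls nor piecewise linear forcing functions can reach this rate.

**Theorem 6.** *Suppose that all calls are unshifted, or that $P$ is piecewise linear. Then finding an $\varepsilon$-solution on $\mathcal A(\kappa_P)$ requires at least $(1-o(1))L/\log L$ calls as $\varepsilon\to0$.*

**Proof.** If $P$ is piecewise linear, so is $\Gamma$, and we replace $Q$ by a smaller cube on which $\Gamma$ is affine. Take $Q$ as the root box and always shrink every coordinate. All half-widths remain at least $\frac34$ of their initial value. Put $\delta_{j+1}=c_1\theta\delta_j$, where $0<c_1\le1/32$ will be chosen below. The implied constants that follow do not depend on $c_1$, $j$ or $N$.

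Suppose that $b$ is open at both children of a node of depth $j$. By (8), $\langle x^\pm,a_1\rangle=O(\delta_{j+1})$ and

$$\alpha^+\rho^+-\alpha^-\rho^-=x^+-x^-=\tfrac12\theta\delta_je+O(\delta_{j+1}).\tag{13}$$

By (10) and (11), $|\rho^\pm|=O(1)$ and $\langle\rho^\pm,a_1\rangle\ge1/A$.

For an unshifted call $\langle b,a_1\rangle=0$, so $\alpha^\pm\le A\langle x^\pm,a_1\rangle=O(\delta_{j+1})$. If instead $\Gamma$ is affine on $Q$, then (11) gives $\rho^+=\rho^-$. The $a_1$-component of (13) then gives $\alpha^+-\alpha^-=O(\delta_{j+1})$.

In both cases (13) yields $\theta\delta_j=O(\delta_{j+1})$, which is false for a small enough $c_1$. Theorem 4 applies with $\delta_N=(c_1/4N)^N$. $\square$

**Remark.** In view of (6), for $P(x)\ge c_0|x_+|$ and fixed $\kappa\ge\kappa_P$, the second algorithm of [4] is asymptotically optimal on $\mathcal A(\kappa)$ among unshifted methods. This includes methods that leave the ray or give up the barrier property. For the $\ell_1$ and $\ell_\infty$ norms, with the returned subgradient in place of the gradient, it is asymptotically optimal among all methods.

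It remains to show that the factor $\sqrt d$ in Theorem 3 is necessary.

**Theorem 7.** *Let $P(x)=|x_+|$ and $\kappa\ge2$. For $L$ larger than an absolute constant, the optimal number of calls on $\mathcal A(\kappa)$ lies between*

$$c_2\min\{\sqrt{dL},\,L/\log L\}\qquad\text{and}\qquad c_3\min\{\sqrt{dL},\,L/\log L\},$$

*where $c_2>0$ is absolute and $c_3$ depends only on $\kappa$. For fixed $d$ it is at least $(1-o(1))\sqrt{2dL}$.*

**Proof.** The upper bound follows from Theorem 3 if $d\le L/\log^2L$, and from (6) otherwise.

For the lower bound let $\ell=\min\{d,N\}$. Divide the $q$ coordinates into $\ell+1$ nonempty groups, none of which contains both a criterion and a constraint. To a group of criteria attach the normalized restriction of $e$. To a group of constraints attach its normalized indicator. These vectors form an orthonormal basis of a subspace $V$ containing $e$. A vector of $V$ with positive coordinates in this basis is positive in $\mathbb R^q$.

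Let $o$ be the normalized sum of the basis vectors, and let

$$y^0=\frac{e+o/4}{1+\langle e,o\rangle/4},\qquad r_0=\frac1{5\sqrt{\ell+1}},\qquad\omega=\frac1{20(\ell+1)} .$$

Then $y^0\in V\cap H$, $|y^0|\le5/4$, and the coordinates of $y^0$ in the basis are at least $r_0$. Move $y^0$ directly away from $e$ by the distance $r_0/2$, obtaining $y^1$. Choose an orthonormal basis $a_1,\dots,a_\ell$ of $V\cap e^\perp$ such that $y^1-e=\sigma(a_1+\dots+a_\ell)$ with $\sigma>0$. Then $\sigma\ge r_0/(2\sqrt\ell)\ge2\omega$. Complete this basis to one of $e^\perp$.

The root box has centre $(\sigma,\dots,\sigma,0,\dots,0)$ and half-width $\omega$ in its first $\ell$ coordinates. Since $\omega\sqrt\ell\le r_0/4$, condition a) holds with $\kappa=2$ if the other half-widths are small enough. On this box $s_i\ge\omega$ for $i\le\ell$.

Split the coordinates $1,\dots,\ell$ cyclically, one at each depth, and shrink all the others. For $i\le\ell$ we have

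$$\omega_{j,i}\ge2^{-\lceil j/\ell\rceil}(1-2\theta)^j\omega\ge\underline\omega_j:=2^{-j/\ell}\omega/4 .$$

Put $\delta_{j+1}=\theta\omega\,\underline\omega_{j+1}\delta_j/16$, which satisfies (7).

Suppose that $b$ is open at both children of a node $\nu$ of depth $j$ at which coordinate $i$ is split. The vector $(x^\pm-b)_+$ is a positive multiple of $y(s^\pm)>0$, hence so is $x^\pm-b$. Let $a=a_i-\sigma_{\nu,i}e$. Since $\langle a,y(s)\rangle=s_i-\sigma_{\nu,i}$, we get

$$\langle a,x^+-b\rangle>0>\langle a,x^--b\rangle.\tag{14}$$

On the other hand, $a$ and the vectors $a_l-\sigma_{\nu\pm,l}e$ in (8) have norm at most $2$. For $l>\ell$ the latter equal $a_l$ and are orthogonal to $a$. Therefore

$$\langle a,x^+-x^-\rangle\le-\tfrac12\sigma_{\nu,i}\theta\delta_j+8\delta_{j+1}/\underline\omega_{j+1}\le0,$$

which contradicts (14).

Thus Theorem 4 applies whenever $2\varepsilon\le\delta_N$. Moreover,

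$$\log\frac1{\delta_N}=\frac{N(N+1)}{2\ell}+N\log\frac{64}{\theta\omega^2}\le\frac{N^2}{2d}+O(N\log2N),$$

with an absolute implied constant. Both lower bounds follow by taking the largest $N$ for which the right side is at most $L-1$. $\square$

**Remark.** For fixed $d$ and $\kappa\ge2$, as $\varepsilon\to0$, the Euclidean forcing function needs between $(\sqrt2-o(1))\sqrt{dL}$ and $(3+o(1))\sqrt{dL}$ calls. Compared with the bound of Theorem 2, the differentiable function preferred in [4] thus costs a factor of order $\sqrt{p+m}$. We have not determined the exact constant for $d\ge2$, nor the optimal dependence on $\kappa$.

## REFERENCES

1. Aravkin, A.Y., Burke, J.V., Drusvyatskiy, D., Friedlander, M.P. and Roy, S. – *Level-set methods for convex optimization*, Math. Program., vol. 174, 2019, 359-390.
2. Bonnesen, T. and Fenchel, W. – *Theorie der konvexen Körper*, Springer, Berlin, 1934.
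3. Grünbaum, B. – *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., vol. 10, 1960, 1257-1261.
4. Ilioi, C. – *Barrier methods for multicriterial optimization*, An. Ştiinţ. Univ. "Al. I. Cuza" Iaşi, s. I a, Matematică, vol. 49, 2003, f. 1.
5. Kowalik, J., Osborne, M.R. and Ryan, D.M. – *A new method for constrained optimization problems*, Operations Research, vol. 17, 1969, 973-983.
6. Lemaréchal, C., Nemirovskii, A. and Nesterov, Yu. – *New variants of bundle methods*, Math. Program., vol. 69, 1995, 111-147.
7. Liu, A., Paes Leme, R. and Schneider, J. – *Optimal contextual pricing and extensions*, arXiv:2003.01703.
8. Morrison, D.D. – *Optimization by least squares*, SIAM J. Numer. Anal., vol. 5, 1968, 83-88.
9. Nemirovsky, A.S. and Yudin, D.B. – *Problem complexity and method efficiency in optimization*, Wiley, 1983.
10. Powell, M.J.D. – *A method for nonlinear constraints in minimization problems*, in Optimization (R. Fletcher, ed.), Academic Press, 1969, 283-298.
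11. Radzik, T. – *Newton's method for fractional combinatorial optimization*, Proc. 33rd IEEE Symposium on Foundations of Computer Science, 1992, 659-669.
12. Wang, J., Chen, H. and Xia, Y. – *Minimax-optimal root finding for monotone concave functions*, arXiv:2612.46638.
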